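# Asymptotically Shortest Ultraspherical Series for Time Varying Isotropic Gaussian Vector Random Fields on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines, to first order as $n\to\infty$, how many ultraspherical terms $\mathbf V(t)P_n(\mathbf x'\mathbf U)$ are needed to reproduce exactly the degree $n$ component of a centered $m$-variate Gaussian field on $\mathbb S^d$, $d\ge2$. The field is isotropic and mean square continuous in space and stationary in time, and the poles $\mathbf U$ may depend on $n$ and on the realization. The answer is $\bigl(q/(q+d)+o(1)\bigr)h(n)$, where $h(n)$ is the dimension of the space of spherical harmonics of degree $n$ and $q$ is the rank of the temporal covariance at that degree. If the poles may move in time, $\bigl(m/(m+d)+o(1)\bigr)h(n)$ nonzero terms suffice at each instant. Both constructions rest on a deterministic theorem: for fixed $d$ and $q$, every $\mathbb R^q$-valued spherical harmonic is a sum of $\bigl(q/(q+d)+o(1)\bigr)h(n)$ zonal terms whose total squared norm exceeds its own by at most a power of $\log n$. With a smaller fixed proportion of terms, a standard Gaussian harmonic has, with high probability, a relative error of at least a negative power of $n$.

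**Mathematics Subject Classification (2020)** 60G60 · 33C55 · 41A46

## 1 Introduction

Let $\{\mathbf Z(\mathbf x;t),\ \mathbf x\in\mathbb S^d,\ t\in\mathbb T\}$ be an $m$-variate random field with mean zero. Here $\mathbb S^d$ is the unit sphere of $\mathbb R^{d+1}$, $d\ge2$, and $\mathbb T=\mathbb R$ or $\mathbb Z$. We assume isotropy and mean square continuity in $\mathbf x$ and stationarity in $t$, with
$$
\operatorname{cov}(\mathbf Z(\mathbf x_1;t_1),\mathbf Z(\mathbf x_2;t_2))=\sum_{n=0}^\infty \mathbf B_n(t_1-t_2)P_n(\mathbf x_1'\mathbf x_2). \tag{1}
$$
In (1), $P_n=P_n^{((d-1)/2)}$ is the ultraspherical polynomial, each $\mathbf B_n$ is a stationary covariance matrix function, and $\sum_n\mathbf B_n(0)P_n(1)$ converges.

Ma [11, Theorem 4] realizes (1) by the series
$$
\sum_{n=0}^\infty \mathbf V_n(t)P_n(\mathbf x'\mathbf U), \tag{2}
$$
whose pole $\mathbf U$ is uniform on $\mathbb S^d$ and independent of the amplitudes $\mathbf V_n$. He contrasts its single term of degree $n$ with the
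$$
h(n)=(2n+d-1)\frac{(n+d-2)!}{(d-1)!\,n!}\asymp n^{d-1}
$$
terms of the spherical harmonic expansion. He also notes that the latter can be rewritten with $h(n)$ ultraspherical terms per degree. The two series do different jobs: (2) matches a given covariance, while the longer series reproduces a given field. We ask how short a series of the second kind can be.

For each $t$, take a measurable version of the field, and let $\mathbf Z_n(\cdot\,;t)$ be its projection on the spherical harmonics of degree $n$. Then $\mathbf Z=\sum_n\mathbf Z_n$ in mean square. Given a nonempty $\mathbb T_0\subset\mathbb T$, we call
$$
\mathbf Z(\mathbf x;t)=\sum_{n=0}^\infty\sum_{k=1}^{r_n}\mathbf V_{nk}(t)P_n(\mathbf x'\mathbf U_{nk}),\qquad \mathbf x\in\mathbb S^d,\ t\in\mathbb T_0, \tag{3}
$$
an *exact representation* if, for each $n$ and $t\in\mathbb T_0$, the inner sum equals $\mathbf Z_n(\cdot\,;t)$ almost surely. The integers $r_n$ are nonrandom, and the poles and amplitudes may depend on the field.

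Let $q_n\in\{0,1,\dots,\infty\}$ be the supremum of the ranks of the block matrices $(\mathbf B_n(t_i-t_j))_{i,j}$ over finite subsets $\{t_i\}$ of $\mathbb T_0$. We prove that, for a Gaussian field, the least possible number of terms is
$$
r_n=\Bigl(\frac{q_n}{q_n+d}+o(1)\Bigr)h(n), \tag{4}
$$
where the fraction is read as $1$ if $q_n=\infty$. For a scalar field on $\mathbb S^2$ at one instant, this is $(2/3+o(1))n$ in place of $2n+1$. Each term can moreover be taken to be a constant multiple of a term of type (2).

Sums of independent ultraspherical terms are studied as approximations to Gaussian fields in [1] and [5]. The closest work on exact representations is by Greco and Marinucci [10], who represent isotropic fields on $\mathbb S^2$ with $2n+1$ uniform poles at degree $n$ and discuss the obstruction to sparsity in the Gaussian case. If the poles are independent of a Gaussian field with $\mathbf B_n(0)\ne0$, then $h(n)$ of them are indeed necessary, since a proper subspace has probability zero. The saving in (4) comes from adapting the poles to the field.

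Algebraic results on ranks go part of the way. The generic rank bound of Taveira Blomenhofer and Casarotti [16], combined with the doubling argument of Blekherman and Teitler [3], gives $2qh(n)/(q+d)+O(1)$ terms for a fixed rank $q$. This is twice (4), saves nothing when $q\ge d$, and does not control the amplitudes. A gap of this kind cannot always be removed. For example, some ternary forms of degree $n$ need about $n^2/4$ powers of linear forms [8], although a parameter count suggests $n^2/6$.

Our construction perturbs a sum whose terms almost cancel. Perturbing an exact decomposition of zero is the method used by Buczyński and Michałek [7] for tensors and by Brosch and Shapiro [6] for sums of powers of complex forms. Here the cancelling sum is found by a probabilistic argument, which works over the reals and yields bounds on the amplitudes.

Section 2 treats a single degree, and Section 3 derives the series representations. Section 4 discusses the limits of the results. All proofs are in Section 5.

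## 2 Sums of Zonal Harmonics

We first recall some facts about spherical harmonics; see [2, Chapter 9]. Let $\sigma$ be the uniform probability measure on $\mathbb S^d$, let $H_n\subset L^2(\sigma)$ be the space of real spherical harmonics of degree $n$, and write $h=h(n)$. The normalized zonal harmonic with pole $u$ is
$$
z_u(\mathbf x)=h^{1/2}P_n(\mathbf x'u)/P_n(1).
$$
Writing $ff^*$ for the operator $\langle\cdot,f\rangle f$, we have
$$
\|z_u\|=1,\qquad \langle f,z_u\rangle=h^{-1/2}f(u)\quad(f\in H_n),\qquad \int z_uz_u^*\,d\sigma(u)=h^{-1}I. \tag{5}
$$
The group $O(d+1)$ acts irreducibly on $H_n$ by $(gf)(\mathbf x)=f(g^{-1}\mathbf x)$, and $gz_u=z_{gu}$.

Let $H_n^q$ be the space of $\mathbb R^q$-valued harmonics, with $\|f\|^2=\sum_j\|f_j\|^2$. Operators on $H_n$ act on it componentwise. A *term* is an element $cz_u$ with $c\in\mathbb R^q$ and $u\in\mathbb S^d$; its norm is $|c|$. Constants $C$ depend only on $d$ and $q$ and may change from line to line.

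The main analytic input is the fourth moment case of Sogge's inequality [14].

**Lemma 1** *For $n\ge1$ and $f\in H_n$,*
$$
\int f^4\,d\sigma\le Cn^{\max\{(d-1)/2,\ d-2\}}\|f\|^4\le Cn^{-1/2}h\,\|f\|^4 .
$$

Our first theorem concerns every harmonic, and it bounds the cancellation among the terms.

**Theorem 1** *Let $d\ge2$ and $q\in\mathbb N$. There are constants $C$ and $n_0$, depending only on $d$ and $q$, with the following property. For each $n\ge n_0$ there are finitely many $C^\infty$ maps $u_k:H_n^q\to\mathbb S^d$ and $c_k:H_n^q\to\mathbb R^q$ such that, whenever $\|f\|\le1$,*

(i) $f=\sum_k c_k(f)\,z_{u_k(f)}$;

(ii) *the number of nonzero amplitudes $c_k(f)$ is at most*
$$
r(n,q)=\Bigl\lfloor\Bigl(\frac q{q+d}+C\,\frac{\log\log n}{\log n}\Bigr)h(n)\Bigr\rfloor;
$$

(iii) $\sum_k|c_k(f)|^2\le C(\log n)^{27}$.

By scaling, every $f\in H_n^q$ is a sum of $r(n,q)$ terms whose squared norms add up to at most $C(\log n)^{27}\|f\|^2$.

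We enlarge $n_0$ so that $r(n,q)\le h(n)$. For $n<n_0$ we put $r(n,q)=h(n)$. Then (i) and (ii) hold for all $n$, because (5) shows that $H_n$ has a basis of zonal harmonics.

The proportion $q/(q+d)$ cannot be lowered, even if arbitrarily large amplitudes and a very small error are allowed.

**Theorem 2** *Let $d\ge2$ and $q\in\mathbb N$. Let $\mathcal S_r\subset H_n^q$ be the set of sums of $r$ terms, and let $G$ be a standard Gaussian vector in $H_n^q$.*

(i) *If $r<qh(n)/(q+d)$, then $\mathrm P(G\in\mathcal S_r)=0$.*

(ii) *Fix $0<\rho<1$ and $b>\rho/(1-\rho)$. If $r\le\rho\,qh(n)/(q+d)$, then*
$$
\mathrm P\bigl(\operatorname{dist}(G,\mathcal S_r)\le n^{-b}\|G\|\bigr)\to0,\qquad n\to\infty .
$$

Two lemmas drive the proof of Theorem 1. The first says that a Gaussian harmonic can be almost cancelled by $o(h)$ terms.

**Lemma 2** *Let $n\ge2$, let $1\le K\le h$ be an integer, and put*
$$
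\mathcal A_K=\Bigl\{\sum_{k=1}^Ka_kz_{u_k}:\ u_k\in\mathbb S^d,\ a_k\in\mathbb R,\ \sum_ka_k^2\le h\Bigr\}.
$$
*A standard Gaussian vector $G$ in $H_n$ satisfies $\mathrm E\operatorname{dist}(G,\mathcal A_K)^2\le Ch\,n^{-K/(8h)}$.*

The second says that the tangent spaces at $qh/(q+d)$ random terms fill almost all of $H_n^q$ in a well conditioned way. To state it, let $e_1,\dots,e_{d+1}$ be the standard basis and put $\kappa^2=P_n'(1)/P_n(1)=n(n+d-1)/d$. For $y\in\mathbb R^d$, define
$$
u(y)=\exp\Bigl(\kappa^{-1}\sum_{i=1}^dy_i(e_ie_{d+1}'-e_{d+1}e_i')\Bigr)e_{d+1},\qquad \zeta(y)=z_{u(y)}.
$$
Differentiating $\langle\zeta(y),\zeta(\tilde y)\rangle=P_n(u(y)'u(\tilde y))/P_n(1)$ shows that $\zeta(0),\partial_1\zeta(0),\dots,\partial_d\zeta(0)$ are orthonormal.

Let $r_0=\lceil qh/(q+d)\rceil\le h$. For $k\le r_0$, take Haar distributed $g_k\in O(d+1)$ and standard Gaussian $\gamma_k\in\mathbb R^q$, all independent. Put $\zeta_k=g_k\zeta$ and $\omega_k=\gamma_k/|\gamma_k|$. Define linear isometries $T_k:\mathbb R^q\times\mathbb R^d\to H_n^q$ and an operator $M$ by
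$$
T_k(a,y)=a\,\zeta_k(0)+\omega_k\sum_{i=1}^dy_i\,\partial_i\zeta_k(0),\qquad M=\sum_{k=1}^{r_0}T_kT_k^*. \tag{6}
$$
For $f\in H_n^q$, let $\mu_k(f)$ be the $C^2$ norm, on $\{|y|\le1\}$, of the function
$$
\varphi_k(y)=(\langle f_j,\zeta_k(y)\rangle)_{j\le q}.
$$

**Lemma 3** (i) *For $n\ge1$ and $0<\lambda\le1$, the expected number of eigenvalues of $M$ not exceeding $\lambda$ is at most $Ch(\lambda^{1/2}+n^{-1/4}\lambda^{-2})$.*

(ii) *With probability tending to one as $n\to\infty$,*
$$
\sum_{k=1}^{r_0}\mu_k(f)^2\le C(\log n)\|f\|^2\qquad\text{for all } f\in H_n^q. \tag{7}
$$

## 3 Series Representations

We return to a field with covariance (1). Poles that are constant in time are treated in Theorem 3, and moving poles in Theorem 4. Put $r(n,0)=0$ and $r(n,\infty)=h(n)$.

**Theorem 3** *Let $\mathbf Z$ be a centered Gaussian field on $\mathbb S^d\times\mathbb T$, $d\ge2$, with covariance (1). Let $q_n$ be its temporal ranks on $\mathbb T_0$.*

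(i) *Every exact representation (3) has $r_n\ge \dfrac{q_n}{q_n+d}\,h(n)$ for all $n$.*

(ii) *On an extension of the probability space there is an exact representation with $r_n=r(n,q_n)$. It satisfies (4), uniformly in $q_n$. Each pole $\mathbf U_{nk}$ is uniform on $\mathbb S^d$ and independent of the family of all amplitudes. Each $\mathbf V_{nk}$ has mean zero and a covariance matrix function that is a nonnegative multiple of $\mathbf B_n(t_1-t_2)$.*

(iii) *In that representation, if $q_n=q\in\mathbb N$ and $n\ge n_0(d,q)$, then*
$$
\sum_{k=1}^{r_n}\mathrm E\,|\mathbf V_{nk}(t)P_n(\mathbf x'\mathbf U_{nk})|^2\le C(\log n)^{27}\,\mathrm E\,|\mathbf Z_n(\mathbf x;t)|^2,\qquad t\in\mathbb T_0 .
$$

The independence in (ii) is asserted for one pole at a time. Different terms of the same degree are in general dependent.

**Theorem 4** *Let $\mathbf Z$ be any centered $m$-variate field on $\mathbb S^d\times\mathbb T$, $d\ge2$, with covariance (1). Each $\mathbf Z_n$ is a finite sum*
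$$
\mathbf Z_n(\mathbf x;t)=\sum_k\mathbf V_{nk}(t)P_n(\mathbf x'\mathbf U_{nk}(t)) \tag{8}
$$
*with at most $r(n,m)=\bigl(m/(m+d)+o(1)\bigr)h(n)$ nonzero amplitudes at each $t$. The amplitudes and poles are $C^\infty$ functions of $\mathbf Z_n(\cdot\,;t)$, and these functions do not depend on $t$.*

*If $\mathbf Z$ is Gaussian and $\mathbf B_n(0)$ is nonsingular, then at each $t$ every representation (8) has, almost surely, at least $mh(n)/(m+d)$ nonzero amplitudes.*

In particular, the amplitudes and poles constructed in (8) inherit from $t\mapsto\mathbf Z_n(\cdot\,;t)$ any sample continuity, sample differentiability or strict stationarity that it has.

In the examples below the field is scalar and Gaussian, $\mathbb T=\mathbb R$, $b_n>0$, and $\sum_nb_nP_n(1)<\infty$.

**Example 1** Let $B_n(t)=b_n\cos\bigl(t\sqrt{n(n+d-1)}\bigr)$, as for a random solution of the wave equation. Then $q_n=2$ on $\mathbb R$ for $n\ge1$. The least number of fixed poles that represent $Z_n$ at all times is asymptotic to $2h(n)/(d+2)$. On $\mathbb S^2$ it is asymptotic to $n$.

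**Example 2** Let $B_n(t)=b_ne^{-|t|}$. At $\ell$ distinct instants $q_n=\ell$, so the least number of fixed poles is asymptotic to $\ell h(n)/(\ell+d)$. On any infinite set of times it is exactly $h(n)$, and the count noted in [11] cannot be improved at all. With moving poles, the least number of nonzero terms at each instant is asymptotic to $h(n)/(d+1)$.

## 4 Concluding Remarks

The upper bounds are asymptotic. Neither the remainder $\log\log n/\log n$ nor the exponent $27$ has been optimized, and the threshold $n_0$ produced by the proof is far beyond the degrees used in simulation. We do not know whether $qh(n)/(q+d)+O(1)$ terms suffice for all $d$ and $q$. Nor do we know whether the logarithmic factor in Theorem 1(iii) can be removed.

The construction uses the fact that a single degree is treated at a time. In the space of all spherical polynomials of degree at most $n$, the normalized reproducing kernel has a fourth moment of the order of the dimension. The factor $n^{-1/2}$ in Lemma 1, on which Lemmas 2 and 3(i) depend, is then absent.

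Ma and Malyarenko [12] extended (2) to compact two-point homogeneous spaces. Their eigenspaces are irreducible and satisfy similar fourth moment bounds, so (4) may be expected to hold there too. We have not carried out that extension.

## 5 Proofs

Throughout this section $L=\log n$ and $N=qh$. Besides Lemma 1, we use the following published results.

(A) *Variational formula for relative entropy* [4, Chapter 4]. If $\tilde X$ is a copy of $X$ independent of $Y$, and $\phi(X,Y)$ is integrable, then the mutual information satisfies
$$
I(X;Y)\ge\mathrm E\phi(X,Y)-\log\mathrm Ee^{\phi(\tilde X,Y)}.
$$

(B) *Talagrand's inequality* [15]. If $Y$ has relative entropy $D$ with respect to a standard Gaussian vector $G$, they can be coupled so that $\mathrm E\|Y-G\|^2\le2D$.

(C) *Efron–Stein inequality* [4, Chapter 3]. If $X$ is a square integrable function of independent variables and $X_j$ is a function of all but the $j$th, then $\operatorname{var}X\le\sum_j\mathrm E(X-X_j)^2$.

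(D) *Matrix Chernoff inequality* [17, Theorem 1.1]. Let $X$ be a sum of independent positive semidefinite matrices of order $l$, each of norm at most $R$, with $\mathrm EX=\mu I$. Then
$$
\mathrm P(\lambda_{\min}(X)\le\mu/2)\le le^{-\mu/(8R)},\qquad \mathrm P(\|X\|\ge s)\le l(e\mu/s)^{s/R}\quad(s\ge\mu).
$$
In particular, if $l\le h$ and $\mu\le R$, then $\|X\|\le RL$ with probability tending to one, since $h(e/L)^L\to0$.

(E) *Warren's theorem* [19]. Consider $s\ge\nu$ real polynomials of degree at most $\Delta$ in $\nu$ variables. At the points where none vanishes, they take at most $(4e\Delta s/\nu)^\nu$ sign patterns.

### 5.1 Proof of Lemma 2

The geometrically varying amplitudes below are borrowed from sparse regression codes [18]. Put
$$
\theta=L/4,\qquad v_k=(1+\theta/h)^{k-K}\quad(0\le k\le K),\qquad a_k=(\theta v_{k-1})^{1/2}\quad(1\le k\le K).
$$
Then $v_k=v_{k-1}+a_k^2/h$, $v_K=1$ and $\sum_ka_k^2\le h$. Since $\theta\le h$, we also have $v_0\le e^{-K\theta/(2h)}=n^{-K/(8h)}$.

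Let $X_k=\varepsilon_kz_{U_k}$, with uniform signs $\varepsilon_k$ and uniform poles $U_k$. Let $W$ be standard Gaussian in $H_n$, and take all these variables independent. Define
$$
Y_0=v_0^{1/2}W,\qquad Y_k=Y_{k-1}+a_kX_k .
$$
Then $Y_K-Y_0\in\mathcal A_K$ and $\mathrm E\|Y_K\|^2=h$. We show that $Y_K$ is close to a standard Gaussian vector.

The differential entropies $\operatorname{Ent}(Y_k)$ are finite, and
$$
\operatorname{Ent}(Y_k)-\operatorname{Ent}(Y_{k-1})=I(X_k;Y_k).
$$
Apply (A) with $\phi(x,y)=\beta\langle x,y\rangle$, where $\beta=a_k/v_k$. The first term in (A) equals $a_k^2/v_k$.

For the second term, let $\tau=\langle z_u,z_{U_1}\rangle$, whose law does not depend on $u$. By (5) and Lemma 1,
$$
|\tau|\le1,\qquad\mathrm E\tau^2=1/h,\qquad\mathrm E\tau^4\le Cn^{-1/2}/h .
$$
For $0\le s\le\theta$ we have $\cosh(s\tau)\le1+s^2\tau^2/2+e^\theta\tau^4$. Also $\beta a_j\le\theta$ for $j\le k$, and $e^\theta=n^{1/4}$. Conditioning on $\tilde X_k$ and using $k\le h$, we get
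$$
\log\mathrm Ee^{\beta\langle\tilde X_k,Y_k\rangle}
=\frac{\beta^2v_0}2+\sum_{j\le k}\log\mathrm E\cosh(\beta a_j\tau)
\le\frac{\beta^2v_k}2+Cn^{-1/4}.
$$
Hence $I(X_k;Y_k)\ge a_k^2/(2v_k)-Cn^{-1/4}$. Moreover,
$$
\frac{a_k^2}{v_k}=\frac\theta{1+\theta/h}\ge\theta-\frac{\theta^2}h\ge h\log\frac{v_k}{v_{k-1}}-Cn^{-1/4}.
$$
Summing over $k$ and using $\operatorname{Ent}(Y_0)=\frac h2\log(2\pi ev_0)$ gives
$$
\operatorname{Ent}(Y_K)\ge\frac h2\log(2\pi e)-Chn^{-1/4}.
$$
Since $\mathrm E\|Y_K\|^2=h$, the relative entropy of $Y_K$ with respect to $G$ is $\frac h2\log(2\pi e)-\operatorname{Ent}(Y_K)$. With the coupling from (B),
$$
\mathrm E\operatorname{dist}(G,\mathcal A_K)^2\le2\mathrm E\|G-Y_K\|^2+2\mathrm E\|Y_0\|^2\le Chn^{-1/4}+2hn^{-K/(8h)}.
$$
As $K\le h$, the lemma follows. ∎

### 5.2 Proof of Lemma 3

The rotation generators $D_{ij}=x_i\partial_j-x_j\partial_i$ preserve $H_n$ and are skew-symmetric on it. Their norms on $H_n$ are at most $n$, because an element of $H_n$ is a trigonometric polynomial of degree at most $n$ in each rotation angle. On the sphere, $|\nabla f|^2=\sum_{i<j}(D_{ij}f)^2$.

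(i) With $U=g_ke_{d+1}$, formulas (5) and (6) give
$$
|T_k^*f|^2\le h^{-1}\sum_{j=1}^q\bigl(f_j(U)^2+\kappa^{-2}|\nabla f_j(U)|^2\bigr).
$$
Apply Lemma 1 to the components of $f$ and to their images under the generators. Since $n/\kappa\le\sqrt d$, we obtain, for nonrandom $f$,
$$
\mathrm E|T_k^*f|^4\le Cn^{-1/2}h^{-1}\|f\|^4. \tag{9}
$$

We now use the resolvent method of Marchenko and Pastur [13]. Let $R=(\lambda I+M)^{-1}$. Let $R_1$ and $R_{1j}$ be the same resolvent with summand $1$, respectively summands $1$ and $j$, omitted from $M$. All these operators have norm at most $1/\lambda$.

The law of $R_1$ is invariant under conjugation by $O(d+1)\times O(q)$. An operator commuting with $O(q)$ acts componentwise. A symmetric operator on $H_n$ commuting with $O(d+1)$ is scalar, by irreducibility. Thus $\mathrm ER_1=sI$ for some $s>0$.

For a fixed unit vector $f$, the identity
$$
R_{1j}-R_1=R_{1j}T_j(I+T_j^*R_{1j}T_j)^{-1}T_j^*R_{1j}
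$$
gives $0\le\langle f,(R_{1j}-R_1)f\rangle\le|T_j^*R_{1j}f|^2$. Since $R_{1j}$ is independent of $T_j$ and $r_0\le h$, (C) and (9) yield
$$
\operatorname{var}\langle f,R_1f\rangle\le Cn^{-1/2}\lambda^{-4}.
$$
The matrix $M_1=T_1^*R_1T_1$ has order $q+d$, and $T_1$ is an isometry independent of $R_1$. By polarization,
$$
\mathrm E\|M_1-sI\|\le Cn^{-1/4}\lambda^{-2}.
$$

Next, $T_1^*RT_1=I-(I+M_1)^{-1}$. Take the expected trace in $R(\lambda I+M)=I$. Exchangeability and $r_0(q+d)\ge N$ give
$$
\lambda\,\mathrm E\operatorname{tr}R
=N-r_0(q+d)+r_0\,\mathrm E\operatorname{tr}(I+M_1)^{-1}
\le Ch\Bigl(\frac1{1+s}+n^{-1/4}\lambda^{-2}\Bigr).
$$
Since $R\preceq R_1$, we also have $\lambda\,\mathrm E\operatorname{tr}R\le N\lambda s$. Use the first bound if $s\ge\lambda^{-1/2}$ and the second otherwise. In both cases,
$$
\lambda\,\mathrm E\operatorname{tr}R\le Ch(\lambda^{1/2}+n^{-1/4}\lambda^{-2}).
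$$
Each eigenvalue of $M$ in $[0,\lambda]$ contributes at least $1/2$ to $\lambda\operatorname{tr}R$, which proves (i).

(ii) We can write $\zeta(y)=\exp(\sum_iy_iA_i)\zeta(0)$, where the $A_i$ are skew-symmetric operators of norm at most $n/\kappa\le\sqrt d$. The exponentials are orthogonal, so repeated use of Duhamel's formula gives $\|\partial^\alpha\zeta(y)\|\le d^{|\alpha|/2}$. Hence the positive semidefinite operator
$$
Q=\sum_{|\alpha|\le d+2}\int_{|y|\le1}(\partial^\alpha\zeta(y))(\partial^\alpha\zeta(y))^*\,dy
$$
on $H_n$ has trace at most $C$.

Put $Q_k=g_kQg_k^{-1}$. Sobolev embedding on the unit ball of $\mathbb R^d$ gives $\mu_k(f)^2\le C\langle f,Q_kf\rangle$. We have $\|Q_k\|\le\operatorname{tr}Q$ and, by irreducibility, $\mathrm EQ_k=h^{-1}(\operatorname{tr}Q)I$. By (D), $\|\sum_kQ_k\|\le L\operatorname{tr}Q$ with probability tending to one. This proves (7). ∎

### 5.3 Proof of Theorem 1

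Assume that $n$ is large, and set
$$
\eta=L^{-6},\qquad\delta=h^{1/2}L^{-13},\qquad K=\lceil224\,h(\log L)/L\rceil,\qquad J=\lceil h/L\rceil .
$$

*Step 1. A sum whose terms almost cancel.* Let $S=\sum_{k\le r_0}\gamma_k\zeta_k(0)$. With probability tending to one, (7) holds together with the following properties.

(a) At most $hL^{-3}/q$ eigenvalues of $M$ lie in $[0,L^{-8}]$.

(b) We have $\sum_k|\gamma_k|^2\le2qh$, no $\gamma_k$ is zero, and at most $2h/L$ indices satisfy $|\gamma_k|<1/L$.

(c) There is a sum $\tilde S$ of $2qK$ terms, with squared amplitudes adding up to at most $ChL$, such that $\|S-\tilde S\|\le\delta$.

Property (a) follows from Lemma 3(i) and Markov's inequality. Property (b) follows from Chebyshev's inequality, since $\mathrm P(|\gamma_k|<1/L)\le1/L$.

For (c), condition on rotations $g_k$ that satisfy (7). Each component $S_j$ is then a centered Gaussian vector in $H_n$ with covariance
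$$
\Sigma=\sum_k\zeta_k(0)\zeta_k(0)^*\preceq\Lambda I,\qquad\Lambda=CL .
$$
Let $W$ be an independent centered Gaussian vector with covariance $\Lambda I-\Sigma$. Both $G_\pm=\Lambda^{-1/2}(S_j\pm W)$ are standard Gaussian, and $S_j=\frac12\Lambda^{1/2}(G_++G_-)$. Since $n^{-K/(8h)}\le L^{-28}$, Lemma 2 gives
$$
\mathrm E\operatorname{dist}\bigl(S_j,\tfrac12\Lambda^{1/2}(\mathcal A_K+\mathcal A_K)\bigr)^2\le ChL^{-27}=o(\delta^2).
$$
Markov's inequality, applied to the $q$ components, proves (c).

Fix from now on a realization satisfying (7), (a), (b) and (c).

*Step 2. Additional poles for the small eigenvalues.* Let $\mathcal E\subset H_n^q$ be the spectral subspace of $M$ for $[0,L^{-8}]$. By (a), all components of all elements of $\mathcal E$ lie in a subspace $\mathcal E_0\subset H_n$ of dimension $l=\lfloor hL^{-3}\rfloor$. Let $\Pi$ be the orthogonal projection on $\mathcal E_0$.

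As in weighted least squares sampling [9], draw poles $p_1,\dots,p_J$ independently with the $\sigma$-density
$$
\psi(p)=\tfrac12\bigl(1+(h/l)\|\Pi z_p\|^2\bigr).
$$
Put $w_j=\psi(p_j)^{-1/2}z_{p_j}$ and $A=\sum_jw_jw_j^*$. By (5),
$$
\mathrm Ew_jw_j^*=I/h,\qquad\|w_j\|^2\le2,\qquad\|\Pi w_j\|^2\le2l/h .
$$
Apply (D) to $A$ and to its compression to $\mathcal E_0$. Since $le^{-J/(16l)}\le he^{-L^2/16}\to0$, we can fix the poles so that
$$
\|A\|\le2L,\qquad\langle f,Af\rangle\ge\|f\|^2/(2L)\quad(f\in\mathcal E_0).
$$

For $\xi=(\xi_k)\in(\mathbb R^{q+d})^{r_0}$ and $b=(b_j)\in(\mathbb R^q)^J$, define
$$
T(\xi,b)=\sum_kT_k\xi_k+\sum_jb_jw_j,\qquad\text{so that}\qquad TT^*=M+A .
$$
Write $f\in H_n^q$ as $f^0+f^1$, with $f^0\in\mathcal E$ and $f^1\perp\mathcal E$. Then $\|f^1\|\le L^4|T^*f|$, and
$$
(2L)^{-1/2}\|f^0\|\le\|A^{1/2}f^0\|\le|T^*f|+(2L)^{1/2}\|f^1\|.
$$
Thus $\|f\|\le CL^5|T^*f|$. It follows that $T$ has a linear right inverse $\Gamma$ with
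$$
\|\Gamma\|\le CL^5. \tag{10}
$$

*Step 3. A map whose derivative stays close to $T$.* A small perturbation of a term can be realized by changing its amplitude and moving its pole. A large perturbation will be realized with extra poles.

For $\xi_k=(a,y)\in\mathbb R^q\times\mathbb R^d$, and with $e_i$ now the standard basis of $\mathbb R^d$, put
$$
F_k(a,y)=(\gamma_k+a)\,\zeta_k(y/|\gamma_k|),
$$
$$
\tilde F_k(a,y)=(\gamma_k+a)\,\zeta_k(0)+\omega_k\sum_{i=1}^d\frac{y_i}\eta\bigl(\zeta_k(\eta e_i)-\zeta_k(0)\bigr).
$$
Fix a smooth function $\chi:\mathbb R^{q+d}\to[0,1]$ that equals $1$ on the closed unit ball and is supported in the open ball of radius $2$. Let
$$
\chi_k(\xi_k)=\chi\bigl(\xi_k/(\eta|\gamma_k|)\bigr),\qquad\Theta_k=\chi_kF_k+(1-\chi_k)\tilde F_k .
$$
These formulas show the following.

- $\Theta_k(\xi_k)$ is a sum of $d+2$ terms whose poles and amplitudes are smooth in $\xi_k$.
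- Their squared amplitudes add up to at most $C(|\gamma_k|^2+\eta^{-2}|\xi_k|^2)$.
- If $|\xi_k|\le\eta|\gamma_k|$, at most one amplitude is nonzero.

We claim that, for all $\xi_k$ and all $f\in H_n^q$,
$$
|(D\Theta_k(\xi_k)-T_k)^*f|\le C\eta\,\mu_k(f). \tag{11}
$$
Indeed, $T_k^*f=(\varphi_k(0),\,D\varphi_k(0)'\omega_k)$, whereas
$$
\nabla\langle f,F_k\rangle=\Bigl(\varphi_k(y/|\gamma_k|),\ D\varphi_k(y/|\gamma_k|)'(\omega_k+a/|\gamma_k|)\Bigr).
$$
On the ball $|\xi_k|\le2\eta|\gamma_k|$, these vectors differ by at most $C\eta\mu_k(f)$. By Taylor's formula, the constant vector $\nabla\langle f,\tilde F_k\rangle$ also differs from $T_k^*f$ by at most $C\eta\mu_k(f)$. Since $F_k(0)=\tilde F_k(0)$, on that ball
$$
|\langle f,F_k-\tilde F_k\rangle|\le C\eta^2|\gamma_k|\mu_k(f).
$$
Finally, $|\nabla\chi_k|\le C/(\eta|\gamma_k|)$, and $\chi_k$ vanishes outside the ball. The product rule gives (11).

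Now define
$$
\Phi(\xi,b)=\sum_k\Theta_k(\xi_k)+\sum_jb_jw_j-\tilde S. \tag{12}
$$
By (c), $\|\Phi(0)\|\le\delta$. By (11) and (7), $\|D\Phi-T\|\le C\eta L^{1/2}$ everywhere. With (10), this gives
$$
\|D(\Phi\circ\Gamma)-I\|\le CL^{-1/2}\le\tfrac12
$$
everywhere on $H_n^q$. By the contraction principle and the inverse function theorem, $\Phi\circ\Gamma$ is a $C^\infty$ diffeomorphism of $H_n^q$ with a $2$-Lipschitz inverse.

*Step 4. Counting the terms.* For $f\in H_n^q$, put
$$
(\xi,b)=\Gamma\bigl((\Phi\circ\Gamma)^{-1}(\delta f)\bigr).
$$
Then $f=\delta^{-1}\Phi(\xi,b)$. By (12), this is a finite sum of terms whose poles and amplitudes are smooth in $f$, which proves (i).

If $\|f\|\le1$, then $|(\xi,b)|\le4\delta\|\Gamma\|$, so
$$
|\xi|^2+|b|^2\le ChL^{-16}. \tag{13}
$$
By (b) and (13), the number of indices with $|\xi_k|>\eta|\gamma_k|$ is at most
$$
2h/L+L^2\eta^{-2}|\xi|^2\le Ch/L .
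$$
Each such index adds at most $d+1$ nonzero terms. The total number of nonzero terms is therefore at most
$$
r_0+Ch/L+J+2qK\le\frac{qh}{q+d}+Ch\,\frac{\log L}L,
$$
which proves (ii).

By (b), (c) and (13), the squared amplitudes in (12) add up to at most
$$
C\Bigl(\sum_k|\gamma_k|^2+\eta^{-2}|\xi|^2+|b|^2+hL\Bigr)\le ChL .
$$
Division by $\delta^2=hL^{-26}$ proves (iii). ∎

### 5.4 Proof of Theorem 2

We may assume $r\ge1$. Put $\nu=r(q+d)$. Since $z_{-u}=\pm z_u$, every term can be written with a pole of the form
$$
u=(2y,\,1-|y|^2)/(1+|y|^2),\qquad y\in\mathbb R^d .
$$
The vector $(1+|y|^2)^nz_u$ is a polynomial in $y$ of degree at most $2n$. Absorbing the scalar factor in the amplitude, we find that $\mathcal S_r=\Psi(\mathbb R^\nu)$ for a polynomial map $\Psi$ of degree at most $2n+1$. If $\nu<N$, this image has Lebesgue measure zero, which proves (i).

For (ii) we use Warren's method of counting sign patterns. Identify $H_n^q$ with $\mathbb R^N$ by an orthonormal basis, and put $\epsilon=2n^{-b}$ and $l=\lceil L/\epsilon\rceil$. Consider the $N(2l+1)$ polynomials
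$$
\Psi_i-j\epsilon,\qquad1\le i\le N,\quad j\in\mathbb Z,\ |j|\le l .
$$
Each $\Psi_i$ is nonconstant, since $\mathcal S_r$ contains $0$ and spans $H_n^q$. Hence the points where none of these polynomials vanishes are dense.

Let $\pi$ be the nearest point projection onto $[-l\epsilon,l\epsilon]^N$. A sign pattern determines a closed cube of side $\epsilon$ that contains the value of $\pi\circ\Psi$. We have $\nu\le\rho N$ and $(N/\nu)^\nu\le e^N$. By (E) and continuity, $\pi(\mathcal S_r)$ is therefore covered by at most
$$
\bigl(CnLN/(\epsilon\nu)\bigr)^\nu\le C^N(nL/\epsilon)^{\rho N}
$$
such cubes.

With probability tending to one, $\pi(G)=G$ and $\|G\|\le2\sqrt N$. Suppose that, in addition, $\operatorname{dist}(G,\mathcal S_r)\le n^{-b}\|G\|$. Since $\pi$ is $1$-Lipschitz, $G$ then lies within $2\epsilon\sqrt N$ of the center of one of the cubes. A ball of that radius has volume, and hence Gaussian measure, at most $(C\epsilon)^N$. The probability in (ii) is thus at most
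$$
o(1)+\bigl(C(nL)^\rho\epsilon^{1-\rho}\bigr)^N,
$$
which tends to zero because $b(1-\rho)>\rho$. ∎

### 5.5 Proof of Theorem 3

Expand $\mathbf Z_n$ in an orthonormal basis of $H_n$. By (1) and the addition formula, its $h$ coefficients are independent $m$-variate Gaussian processes, each with covariance matrix function $h^{-1}P_n(1)\mathbf B_n(t_1-t_2)$. Different degrees are independent. The components of one such process, at times in $\mathbb T_0$, span a space of random variables of dimension $q_n$.

Let $q\le q_n$ be a positive integer. Choose $q$ orthonormal finite linear combinations of these components, and apply the same combinations to all $h$ coefficients. This produces a standard Gaussian vector $G_n\in H_n^q$. Its components are finite linear combinations of components of $\mathbf Z_n(\cdot\,;t)$, $t\in\mathbb T_0$. If $q=q_n$, there are nonrandom $m\times q$ matrices $A_n(t)$ such that
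$$
\mathbf Z_n(\cdot\,;t)=A_n(t)G_n\quad\text{a.s.},\qquad A_n(t_1)A_n(t_2)'=h^{-1}P_n(1)\mathbf B_n(t_1-t_2). \tag{14}
$$

(i) An exact representation puts $G_n$ in $\mathcal S_{r_n}$ almost surely. Theorem 2(i) gives $r_n\ge qh/(q+d)$. Take $q=q_n$, or let $q\to\infty$ if $q_n=\infty$. The case $q_n=0$ is trivial.

(ii) Suppose first that $q_n=q\in\mathbb N$. Take Haar distributed $g\in O(d+1)$ and $O\in O(q)$, independent of each other and of $\mathbf Z$, with independent choices for different degrees. The vector $\tilde G=O'(g^{-1}G_n)$ is standard Gaussian and independent of $(g,O)$.

Apply Theorem 1 to $\tilde G/\|\tilde G\|$ and multiply by $\|\tilde G\|$. List the nonzero terms in the order of their indices, and pad the list with zero terms having a fixed pole. This gives
$$
\tilde G=\sum_{k=1}^{r(n,q)}c_kz_{u_k},
$$
where $c_k$ and $u_k$ are measurable functions of $\tilde G$ and $\mathrm E|c_k|^2<\infty$. Define
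$$
\mathbf U_{nk}=gu_k,\qquad\mathbf V_{nk}(t)=\frac{h^{1/2}}{P_n(1)}A_n(t)Oc_k .
$$
By (14), these terms add up to $\mathbf Z_n$.

Conditionally on $(\tilde G,O)$ and on the variables of the other degrees, $\mathbf U_{nk}$ is uniform. It is therefore independent of all the amplitudes. The vector $Oc_k$ has mean zero and covariance $q^{-1}\mathrm E|c_k|^2I$, so (14) gives the stated mean and covariance of $\mathbf V_{nk}$.

If $q_n=\infty$, expand $g^{-1}\mathbf Z_n(\cdot\,;t)$ in a fixed basis $P_n(\mathbf x'u_k)$, $k\le h$, and put $\mathbf U_{nk}=gu_k$. The field $g^{-1}\mathbf Z_n$ has the law of $\mathbf Z_n$ and is independent of $g$. Each amplitude is a fixed linear combination of its coefficient processes, so the same conclusions hold. If $q_n=0$, no term is needed.

It remains to check uniformity in (4). By (i) and $r(n,q)\le h(n)$,
$$
0\le\frac{r(n,q)}{h(n)}-\frac q{q+d}\le\frac d{q+d}.
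$$
The middle expression tends to zero as $n\to\infty$ for each fixed $q$, and the right side tends to zero as $q\to\infty$. The convergence is therefore uniform in $q$.

(iii) By independence, (5) and Theorem 1(iii), the left side equals
$$
\frac{\operatorname{tr}(A_n(t)A_n(t)')}q\sum_k\mathrm E|c_k|^2\le CL^{27}h\operatorname{tr}(A_n(t)A_n(t)').
$$
By (14), $h\operatorname{tr}(A_n(t)A_n(t)')=P_n(1)\operatorname{tr}\mathbf B_n(0)=\mathrm E|\mathbf Z_n(\mathbf x;t)|^2$. ∎

### 5.6 Proof of Theorem 4

For $f\in H_n^m$, put $s(f)=(1+\|f\|^2)^{1/2}$. Theorem 1 with $q=m$, or a zonal basis if $n<n_0$, gives
$$
f=\sum_ks(f)\,c_k\bigl(f/s(f)\bigr)\,z_{u_k(f/s(f))}.
$$
The amplitudes and poles are smooth on all of $H_n^m$, and at most $r(n,m)$ amplitudes are nonzero. Taking $f=\mathbf Z_n(\cdot\,;t)$ yields (8).

If $\mathbf Z$ is Gaussian and $\mathbf B_n(0)$ is nonsingular, then $\mathbf Z_n(\cdot\,;t)$ has a density on $H_n^m$. By Theorem 2(i), it almost surely lies outside $\mathcal S_r$ for every $r<mh(n)/(m+d)$. ∎

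## References

[1] Alegría, A., Emery, X., Lantuéjoul, C.: The turning arcs: a computationally efficient algorithm to simulate isotropic vector-valued Gaussian random fields on the $d$-sphere. Stat. Comput. 30, 1403–1418 (2020)

[2] Andrews, G. E., Askey, R., Roy, R.: Special Functions. Cambridge University Press (1999)

[3] Blekherman, G., Teitler, Z.: On maximum, typical and generic ranks. Math. Ann. 362, 1021–1031 (2015)

[4] Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)

[5] Bourguin, S., Durastanti, C., Marinucci, D., Todino, A. P.: Spherical Poisson waves. arXiv:2203.04721 (2022)

[6] Brosch, D., Shapiro, B.: A uniform bound for sums of powers of complex forms. arXiv:2612.09441 (2026)

[7] Buczyński, J., Michałek, M.: The asymptotics of maximal rank of three-way tensors. arXiv:2611.34052 (2026)

[8] Carlini, E., Catalisano, M. V., Geramita, A. V.: The solution to the Waring problem for monomials and the sum of coprime monomials. J. Algebra 370, 5–14 (2012)

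[9] Cohen, A., Migliorati, G.: Optimal weighted least-squares methods. SMAI J. Comput. Math. 3, 181–203 (2017)

[10] Greco, G., Marinucci, D.: Sparsity for isotropic spherical random fields. arXiv:2601.21535 (2026)

[11] Ma, C.: Time varying isotropic vector random fields on spheres. J. Theoret. Probab. 30, 1763–1785 (2017); arXiv:1604.07019

[12] Ma, C., Malyarenko, A.: Time-varying isotropic vector random fields on compact two-point homogeneous spaces. J. Theoret. Probab. 33, 319–339 (2020)

[13] Marchenko, V. A., Pastur, L. A.: Distribution of eigenvalues for some sets of random matrices. Math. USSR-Sb. 1, 457–483 (1967)

[14] Sogge, C. D.: Oscillatory integrals and spherical harmonics. Duke Math. J. 53, 43–65 (1986)

[15] Talagrand, M.: Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. 6, 587–600 (1996)

[16] Taveira Blomenhofer, A., Casarotti, A.: Nondefectivity of invariant secant varieties. arXiv:2312.12335 (2023)

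[17] Tropp, J. A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 389–434 (2012)

[18] Venkataramanan, R., Tatikonda, S., Barron, A.: Sparse regression codes. arXiv:1911.00771 (2019)

[19] Warren, H. E.: Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc. 133, 167–178 (1968)
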